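# Fixed-Step Affine Scaling Fails Almost Everywhere on Powell's Semi-Infinite Program and on Analytic, Positively Curved Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Powell's semi-infinite linear program minimizes a linear function over a disk described by all of its tangent half-planes. Vanderbei showed that, for each fixed step fraction, the affine-scaling algorithm misses the optimum from some starting points near the boundary. We show that it misses the optimum from every starting point off the axis through the optimum. From such a point, variable step fractions $\gamma_k$ lead to the optimum if and only if $\sum_k\gamma_k\prod_{j<k}(1-\gamma_j^2)^{1/2}$ diverges. For the unit ball and a fixed off-axis start, we also find the least number of iterations in which any choice of steps attains a small error $\varepsilon$. It is of order $\log^2(1/\varepsilon)$ in dimension two, is $\exp(\Theta(\varepsilon^{-1/2}))$ in dimension three, and is infinite in higher dimensions. Finally, consider any convex body of dimension at least two with real-analytic boundary of positive curvature, and any smooth positive weighting of its supporting half-spaces. For every fixed step fraction, the algorithm converges to a nonoptimal boundary point from almost every start.

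Key words: semi-infinite programming, affine scaling, interior point methods, step lengths, nonconvergence.

## 1 Introduction.

A linear program with very many constraints is often a discretization of a semi-infinite one, and the limiting problem shows what an algorithm can do uniformly in the mesh. Ferris and Philpott [2], [3] carried affine scaling over to this setting. Todd [11] and Tunçel and Todd [13] examined the semi-infinite limits of other interior point methods. Powell [8] found that Karmarkar's algorithm can fail when the feasible set is a disk.

The work closest to ours is that of Vanderbei [14], who ran affine scaling on Powell's example. He proved that the continuous trajectories reach the optimum. He also proved that, for each fixed step fraction, the discrete algorithm fails from some starting points. These points lie in a layer along the boundary, and the layer becomes thinner as the step shrinks. His result leaves open whether a good starting point cures the difficulty.

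Later counterexamples also establish failure from suitably chosen starts. Muramatsu [6] and Muramatsu and Vanderbei [7] gave such examples for semidefinite programming, where Qian, Liao and Sun [9] subsequently obtained convergence with an Armijo-type step rule. For finite linear programs, Tsuchiya and Muramatsu [12] proved convergence for fractions up to $2/3$, while Mascarenhas [5] exhibited failure at $0.999$.

We shall show that on Powell's example failure is the rule, determine which step rules avoid it and at what cost, and extend the conclusion to general curved feasible sets.

Let $K\subset\mathbb R^n$, $n\ge2$, be a convex body with support function $h$, and let $c\neq0$. The problem is

$$\begin{array}{rl}\text{Minimize}& c^Tx\\ \text{subject to}&\theta^Tx\le h(\theta),\quad \theta\in S^{n-1}.\end{array}\tag{1.1}$$

Suppose that the constraints are sampled according to a measure $\mu$ on the sphere with a smooth positive density. As the sample is refined, the suitably normalized affine-scaling direction at an interior point $x$ tends to

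$$\Delta x=-H(x)^{-1}c,\qquad H(x)=\int\frac{\theta\theta^T}{(h(\theta)-\theta^Tx)^2}\,d\mu(\theta).\tag{1.2}$$

Let $d(x)$ be the positive multiple of $\Delta x$ for which $x+d(x)\in\partial K$. The *continuous trajectories* solve $\dot x=\Delta x$. The *discrete trajectories* are given by

$$x^{(k+1)}=x^{(k)}+\gamma_k\,d(x^{(k)}),\qquad 0<\gamma_k<1.\tag{1.3}$$

Starting points are always interior.

The *ball problem* has $h=1$, $c=e_n$, and $\mu$ the uniform probability measure. We write $x=(\xi,y)$ with $y=x_n$. The optimum is $(0,-1)$, and the *axis* is the set $\xi=0$. For $n=2$ this is Powell's example, and (1.3) with constant $\gamma_k$ is the algorithm of [14]. Our results are as follows.

1. For the ball problem in any dimension and any fixed step fraction, the algorithm converges to the optimum exactly when it starts on the axis (Corollary 4).
2. For $n=2$ and an off-axis start, one explicit series decides convergence for arbitrary step fractions (Theorem 3).
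3. For the ball problem and an off-axis start, we find the least number of iterations needed for error $\varepsilon$. We obtain the sharp asymptotic constant for $n=2$ and the sharp constant in the exponent for $n=3$. For $n\ge4$ small errors cannot be attained (Theorem 5).
4. If $\partial K$ is real-analytic with positive curvature, every prescribed sequence of fractions bounded away from zero fails from almost every start. For $C^\infty$ boundaries of positive curvature the same holds if the fractions avoid a countable set (Theorem 8).

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b\lesssim a$. We begin by finding a quantity that is constant along the continuous trajectories in the ball and that no discrete step can decrease.

## 2 The Step Direction in the Ball

Put $R=|x|^2$ and $u=1-R$. The matrix $H$ is the Hessian of $F(x)=-\int\log(1-\theta^Tx)\,d\mu$. Rotating $x$ onto the first coordinate axis and pairing $\theta$ with $-\theta$ gives

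$$\nabla F=g(R)\,x,\qquad H=gI+2g'xx^T,\qquad g(R)=\int\frac{\theta_1^2}{1-R\theta_1^2}\,d\mu .\tag{2.1}$$

The variable $\theta_1^2$ has the beta distribution with parameters $1/2$ and $(n-1)/2$. Hence $g(0)=1/n$, and

$$\begin{aligned}
n=2:&\quad g=\frac1{\sqrt u+u},\\
n=3:&\quad g=\int_0^1\frac{a^2\,da}{1-Ra^2}=\tfrac12\log\frac1u+O(1),\qquad g'\gtrsim\frac1u,\\
n\ge4:&\quad g(1)=\frac1{n-3}.
\end{aligned}\tag{2.2}$$

Define

$$G=1/g,\qquad p(x)=|\xi|/G(R).$$

Thus $p$ is the length of the horizontal part of $\nabla F$. Throughout, a tilde marks a quantity evaluated at $\tilde x=x+\gamma d$.

**Proposition 1** *Let $|x|<1$, $d=d(x)$ and $0<\gamma<1$.*

1. *$G$ is decreasing and concave, with $|G'|\le G/u$ and $|G''|\le2G/u^2$.*
2. *$x^Td$ has the sign of $-y$, and $-d_n\ge|\xi|^2|d|$.*
3. *With $\dot G=2G'x^Td$, we have $\tilde\xi=(1+\gamma\dot G/G)\,\xi$. The factor is positive, and $\tilde p\ge p$.*
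4. *With $b=2x^Td/u$, we have $|d|^2=(1-b)u$ and*
$$\tilde u=u\,[1-\gamma b-\gamma^2(1-b)]=u(1-\gamma)(1+\gamma-\gamma b).$$

**Proof.** Let $f=\theta_1^2/(1-R\theta_1^2)$, so that $0\le f\le1/u$. Then $g=\int f$, $g'=\int f^2$ and $g''=2\int f^3$. The Cauchy–Schwarz inequality gives $2g'^2\le gg''$, so $G''=(2g'^2-gg'')/g^3\le0$. The two bounds follow from $g'\le g/u$ and $g''\le2g/u^2$.

The matrix $H$ has eigenvalue $g$ on $x^\perp$ and eigenvalue $g+2Rg'$ along $x$. The component of $e_n$ in $x^\perp$ has length at least $|\xi|$. Therefore

$$x^T\Delta x=\frac{-y}{g+2Rg'},\qquad \frac{|\xi|}g\le|\Delta x|\le\frac1g,\qquad-\Delta y\ge\frac{|\xi|^2}g,\tag{2.3}$$

which proves property 2.

The first $n-1$ rows of $H\Delta x=-e_n$ read $g\,\Delta\xi+2g'(x^T\Delta x)\xi=0$. This gives the formula for $\tilde\xi$. Since $G$ is concave and decreasing,

$$0<\tilde G\le G+G'\cdot(2\gamma x^Td+\gamma^2|d|^2)\le G+\gamma\dot G .$$

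Property 3 follows. Property 4 comes from expanding $|x+d|^2=1$ and $|x+\gamma d|^2$. □

The coordinate $y$ decreases at every step. While $y\ge0$, we have $b\le0$, so $|\xi|$ does not decrease and

$$|d|^2\ge u,\qquad\tilde u\ge(1-\gamma^2)u.\tag{2.4}$$

Once $y<0$, we have $0<b<1$, so $|\xi|$ does not increase and

$$|d|^2\le u,\qquad\tilde u\le(1-\gamma^2)u.\tag{2.5}$$

For the disk, (2.5) is the estimate on which [14] rests. As the direction of $\xi$ never changes, every discrete trajectory converges. We measure its progress by the error

$$1+y=\frac{|\xi|^2+u}{1-y}\ge\frac{|\xi|^2}2,\tag{2.6}$$

whose value at $x^{(k)}$ is denoted by $\varepsilon_k$.

## 3 Trajectories in the Ball

In this section, implied constants may depend on the starting point, but not on the step fractions or the iteration number.

### 3.1 Continuous Trajectories

We use the gradient coordinates of Bayer and Lagarias [1]. The convergence statement for $n=2$ is due to Vanderbei [14].

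**Theorem 2** *The quantity $p$ is constant along each continuous trajectory. For $n=2,3$, every continuous trajectory converges to the optimum. For $n\ge4$, every continuous trajectory reaches the boundary in finite time, at a point with $|\xi|=(n-3)p$.*

**Proof.** By (2.1), $\nabla F$ maps the open unit ball diffeomorphically onto the open ball of radius $g(1^-)$. Along a trajectory, $\nabla F(x(t))=\nabla F(x(0))-te_n$, so $p$ is constant. For $n\le3$ the radius is infinite. Then $|\nabla F|\to\infty$ and the direction of $\nabla F$ tends to $-e_n$, whence $x(t)\to-e_n$. For $n\ge4$ the line leaves the image in finite time, and there $|\xi|=pG(1)$. □

### 3.2 Discrete Trajectories

For a sequence of step fractions, put

$$P_k=\prod_{j<k}\sqrt{1-\gamma_j^2},\qquad S_N=\sum_{k<N}\gamma_kP_k .$$

**Theorem 3** *Let $n=2$, let $x^{(0)}$ be off the axis, and let $\gamma_k\in(0,1)$ be arbitrary. Then $x^{(k)}$ converges to the optimum if and only if $S_\infty=\infty$. If $y_0<0$, then moreover*

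$$1+\log(1/\varepsilon_N)\asymp1+S_N .\tag{3.1}$$

**Proof.** Suppose first that $y_k\ge0$ for all $k$, so that the limit is not optimal. Property 2 of Proposition 1 and (2.4) give

$$y_k-y_{k+1}\ge|\xi_0|^2\sqrt{u_0}\,\gamma_kP_k,$$

and so $S_\infty<\infty$. In all other cases we may restart the sequence at an iterate with $y<0$, which does not affect the finiteness of $S_\infty$. It remains to prove (3.1).

Consider one step from a point with $y<0$. Set

$$s=\sqrt u,\qquad\kappa=\frac{1+2s}{1+s},\qquad z=\frac{|\xi|}s=(1+s)p,\qquad t=\frac{\gamma b}2 .$$

Here $0<t<1/2$ and $1\le\kappa\le3/2$. Since $G=s+s^2$, we have $\dot G/G=-\kappa b/2$. Proposition 1 then gives

$$\tilde\xi=(1-\kappa t)\xi,\qquad\frac{\tilde s^2}{s^2}=1-2t-\gamma^2(1-b)=(1-t)^2(1-\hat\gamma^2),\tag{3.2}$$

where $\hat\gamma=\gamma(1-b/2)/(1-t)\ge\gamma/2$. In particular $\tilde s\le(1-t)s$, and therefore

$$\sum_ks_kt_k\le1.\tag{3.3}$$

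First we estimate $b$. We have $d_1=-\kappa b\xi/2$. Together with $x^Td=bs^2/2$, this yields $yd_2=b(s^2+\kappa\xi^2)/2$. Substitution in $|d|^2=(1-b)s^2$ gives

$$\Big(\frac{2-b}b\Big)^2=1+Z,\qquad Z=(1+2s)^2p^2+\frac{s^2(1+\kappa z^2)^2}{y^2}.\tag{3.4}$$

Note that $s^2(1+\kappa z^2)=s^2+\kappa\xi^2\le3/2$. Since $p\ge p_0$ and $|y|\ge|y_0|$, it follows that $p^2\le Z\lesssim p^2$. Hence

$$b\asymp1/p,\qquad\hat\gamma=\frac{t\sqrt{1+Z}}{1-t}.\tag{3.5}$$

Next we measure the growth of $p$. We have $G\cdot(1-\kappa t)=s(1-t)+s^2(1-2t)$ and $\tilde G=\tilde s+\tilde s^2$. So (3.2) shows that

$$\frac p{\tilde p}=(1-\omega)\sqrt{1-\hat\gamma^2}+\omega\Big(1-\frac{\gamma^2(1-b)}{1-2t}\Big),\qquad
\omega=\frac{s(1-2t)}{1-t+s(1-2t)}\le\frac s{1+s}.\tag{3.6}$$

The two quantities being averaged lie in $(0,1]$. By convexity of the square,

$$1-(p/\tilde p)^2\ge\frac{\hat\gamma^2}{1+s}\ge\frac{\gamma^2}8 .\tag{3.7}$$

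Thus $1/p-1/\tilde p\ge\gamma^2/(16p)$. Summing and using (3.5), we obtain

$$\sum_k\gamma_kt_k\lesssim\sum_k\gamma_k^2/p_k\le16/p_0 .\tag{3.8}$$

We can now compare $z_k$ with $P_k$. By property 4 of Proposition 1,

$$\begin{aligned}\log\frac z{\tilde z}&=\tfrac12\log(1-\gamma^2)+\tfrac12\log\Big(1-\frac{2t}{1+\gamma}\Big)-\log(1-\kappa t)\\&=\tfrac12\log(1-\gamma^2)+O(\gamma t+st).\end{aligned}$$

The expansion is uniform because $2t/(1+\gamma)\le1/2$, $\kappa t\le3/4$, $t\le\gamma$ and $\kappa-1\le s$. By (3.3) and (3.8), the error terms have a bounded sum. Hence $p_k\asymp z_k\asymp1/P_k$, and (3.5) gives $t_k\asymp\gamma_kP_k$. It follows from (3.2) that

$$\log(|\xi_0|/|\xi_N|)\asymp\sum_{k<N}t_k\asymp S_N .$$

Finally, $s\le|\xi|/p_0$, so (2.6) gives $\varepsilon_N\asymp\xi_N^2$. This proves (3.1). □

**Corollary 4** *Let $n\ge2$ and $\inf_k\gamma_k>0$. A discrete trajectory of the ball problem converges to the optimum if it starts on the axis, and to a nonoptimal boundary point otherwise.*

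**Proof.** The limit cannot be interior, since $d$ is continuous and nonzero there. On the axis, $\varepsilon_{k+1}=(1-\gamma_k)\varepsilon_k$. Now suppose that the start is off the axis.

For $n=2$, the products $P_k$ decay geometrically and Theorem 3 applies. For $n\ge3$, assume that the limit is optimal. Then (2.5) holds eventually, and summing the remaining steps gives $|\xi_k|=O(\sqrt{u_k})$. By (2.2), $p_k=|\xi_k|\,g(R_k)\to0$. This contradicts $p_k\ge p_0>0$. □

Two examples illustrate Theorem 3. For a fixed fraction $\gamma$,

$$S_\infty=\frac{1+\sqrt{1-\gamma^2}}\gamma .$$

From an off-axis start in the lower half-disk, the algorithm therefore stalls at error $\exp(-\Theta(1/\gamma))$ as $\gamma\to0$.

For $\gamma_k=a(k+k_0)^{-\alpha}\in(0,1)$ with $\alpha>0$, an off-axis trajectory converges to the optimum exactly when $1/2<\alpha\le1$, or $\alpha=1/2$ and $a\le1$. Indeed, $P_k$ decays faster than any power for $\alpha<1/2$, satisfies $P_k\asymp k^{-a^2/2}$ for $\alpha=1/2$, and has a positive limit for $\alpha>1/2$.

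### 3.3 The Best Step Fractions

Let $N(\varepsilon)$ be the least $N$ for which some choice of $\gamma_0,\dots,\gamma_{N-1}$ gives $\varepsilon_N\le\varepsilon$. A lower bound on $N(\varepsilon)$ applies to every step rule, including every line search.

**Theorem 5** *Fix a starting point off the axis, and let $p_0=p(x^{(0)})$.*

1. *For $n=2$, $\displaystyle N(\varepsilon)\sim\frac{\log^2(1/\varepsilon)}{4\log(1+p_0^{-2})}$ as $\varepsilon\to0$.*
2. *For $n=3$, $\log N(\varepsilon)\sim p_0\sqrt{2/\varepsilon}$ as $\varepsilon\to0$.*
3. *For $n\ge4$, $N(\varepsilon)=\infty$ whenever $\varepsilon<(n-3)^2p_0^2/2$.*

**Proof.** Part 3 follows from $|\xi_k|\ge p_0G(1)$ and (2.6).

For the upper bounds in parts 1 and 2, we may assume $y_0<0$. Indeed, by Theorem 2 the continuous trajectory enters the lower half of the ball with $p$ unchanged. Small steps of (1.3) are Euler steps along that curve. So a number of steps independent of $\varepsilon$ brings us into the lower half with $p$ as close to $p_0$ as we wish. Below, $\eta>0$ is small and fixed, and is sent to zero at the end.

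*Part 1, lower bound.* Let $Q=\log(1+p^{-2})$, which never increases. For a step from the lower half, (3.4), (3.5) and (3.7) give

$$Q-\tilde Q=-\log\Big(1-\frac{1-(p/\tilde p)^2}{1+p^2}\Big)\ge\frac{t^2}{1+s}.\tag{3.9}$$

Consider those of the first $N$ steps that start in the lower half. The others do not decrease $|\xi|$. Summing over the former, we have $\sum t_k^2\le2Q_0$. Also, by the Cauchy–Schwarz inequality and (3.3),

$$\sum t_k\le\sum\frac{t_k}{\sqrt{1+s_k}}+\sum s_kt_k\le\sqrt{NQ_0}+1 .$$

Since $-\log(1-\kappa t)=t+O(st+t^2)$, equations (3.2) and (2.6) yield

$$\log(1/\varepsilon_N)\le2\sqrt{NQ_0}+O(1).$$

*Part 1, upper bound.* For large $N$, put $t=\sqrt{(1-\eta)Q_0/N}$ and choose $\gamma_k=2t/b_k$. As long as $Q_k\ge\eta Q_0/2$, the quantity $p_k$ is bounded. Then $\gamma_k=O(t)$ by (3.5), so the step is admissible. Here constants may depend on $\eta$.

In this range $Z=p^2+O(s)$, and (3.5) and (3.6) give

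$$1-(p/\tilde p)^2=\hat\gamma^2+O(st^2)=(1+p^2)t^2+O(t^3+st^2).$$

By the equality in (3.9), each step lowers $Q$ by $t^2+O(t^3+st^2)$. By (3.3), the total decrease in at most $N$ steps is at most $(1-\eta)Q_0+O(t)$. So, by induction, $Q_k\ge\eta Q_0/2$ for all $k\le N$ when $N$ is large. Finally $|\xi_N|\le e^{-Nt}$, and hence

$$\log(1/\varepsilon_N)\ge2\sqrt{(1-\eta)NQ_0}-O(1).$$

*Part 2, lower bound.* By Proposition 1, $p\ge p_0$ at every point of the polygonal path through the iterates. By (2.2), on this path

$$u\lesssim\exp(-2p_0/|\xi|).\tag{3.10}$$

Suppose that $\varepsilon_N\le\varepsilon$, so that $|\xi_N|\le\rho:=\sqrt{2\varepsilon}$. For small $\varepsilon$, the path contains a point $x'$ with $|\xi'|=(1+\eta)\rho$, lying on a step that starts in the lower half.

After $x'$ the path has at most $N$ segments, with lengths $\ell_i$ that sum to at least $\eta\rho$. Each segment lowers $u$ by at least $\ell_i^2$, because $x^Td>0$ along it. Therefore

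$$\eta^2\rho^2\le N\sum\ell_i^2\le Nu(x')\lesssim N\exp\Big(-\frac{2p_0}{(1+\eta)\rho}\Big).$$

Since $2p_0/\rho=p_0\sqrt{2/\varepsilon}$, this is the required bound.

*Part 2, upper bound.* Take steps of Euclidean length $\ell=\eta u$ with $\eta\le1/6$. They are admissible because $|d|\ge1-|x|\ge u/2$. During such a step, $1-|x|^2$ stays in $[u/2,u]$.

Let $e=d/|d|$. By (2.2), $g+2Rg'\gtrsim1/u$, so (2.3) gives

$$0<x^Te\lesssim ug/|\xi|=ug^2/p\lesssim\sqrt u .$$

Put $f(a)=G(|x+ae|^2)$. For $0\le a\le\ell$, property 1 of Proposition 1 yields

$$|f''(a)|=\big|2G'+4G''\cdot(x^Te+a)^2\big|\lesssim f(0)/u .$$

It also yields $f(0)+\ell f'(0)\ge f(0)/2$. By property 3,

$$\frac p{\tilde p}=\frac{f(\ell)}{f(0)+\ell f'(0)}\ge1-O(\eta\ell),$$

with constants independent of $\eta$. The whole path has length at most 2, since $|\xi|$ and $y$ are monotone. Hence $p_k\le(1+O(\eta))p_0$ throughout.

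Now let $\rho=(1-\eta)\sqrt{2\varepsilon}$. While $|\xi_k|\ge\rho$, equation (2.2) gives

$$u_k\gtrsim\exp\big(-2(1+O(\eta))p_0/\rho\big).$$

Each step has length $\eta u_k$. So $|\xi_k|<\rho$ after $O(\eta^{-1})\exp(2(1+O(\eta))p_0/\rho)$ steps. At that point (2.6) and (3.10) give $\varepsilon_k\le(1+o(1))\rho^2/2\le\varepsilon$ for small $\varepsilon$. □

## 4 Trajectories in a General Convex Body

We return to (1.1). From now on $\partial K$ is $C^\infty$ with positive Gauss curvature, and $x^*$ denotes the unique optimum. In the absence of symmetry, we replace the monotone quantity $p$ by a local analysis.

### 4.1 The Step Direction near the Boundary

At a given boundary point, choose affine coordinates $(\xi,y)\in\mathbb R^{n-1}\times\mathbb R$ in which $K$ is locally $\{y\ge\varphi(\xi)\}$, with

$$\varphi(0)=0,\qquad\nabla\varphi(0)=0,\qquad\nabla^2\varphi(0)=I.$$

The symbol $u$ now denotes the slack $y-\varphi(\xi)$, and we use $(\xi,u)$ as coordinates. A vector $v$ then has components $v_\xi$ and $v_u=v_y-\nabla\varphi(\xi)^Tv_\xi$. Write

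$$v^THv=v_\xi^TAv_\xi-2v_uB^Tv_\xi+Cv_u^2,\qquad I_j(u)=\int_{|\zeta|\le1}\frac{d\zeta}{(u+|\zeta|^2)^j},$$

where $\zeta\in\mathbb R^{n-1}$. For small $u$ we have $1\lesssim I_1\lesssim I_2$ and $uI_2\le I_1$. The notation $f=O_1(a)$ means

$$|f|+|\partial_\xi f|+u|\partial_uf|\lesssim a .$$

Terms $o(1)$ refer to the limit $(\xi,u)\to0$.

**Proposition 6** *Near the chosen boundary point,*

$$A=O_1(I_1),\qquad B=O_1(I_1),\qquad C=O_1(I_2),\qquad v^THv\gtrsim I_1|v_\xi|^2+I_2v_u^2 .$$

*If $n=2$, then also $uC/A\to1/2$.*

**Proof.** Because the curvature is positive, the constraints that are nearly active can be indexed by their points of contact $(\xi+\zeta,\varphi(\xi+\zeta))$. Rescaling a constraint does not change the integrand of (1.2). We may therefore take the slack of this constraint to be $w=u+D$, with derivative $v_u-q^Tv_\xi$ in the direction $v$, where

$$D=\varphi(\xi)-\varphi(\xi+\zeta)+\zeta^T\nabla\varphi(\xi+\zeta),\qquad q=\nabla\varphi(\xi+\zeta)-\nabla\varphi(\xi).$$

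A smooth cutoff gives

$$v^THv=\int\frac{(v_u-q^Tv_\xi)^2}{w^2}\,m(\xi+\zeta)\,d\zeta+v^TH_0v .$$

Here $m\ge0$ is smooth with small support and $m(0)>0$. The matrix $H_0$ is positive semidefinite and smooth up to $u=0$.

Taylor's theorem gives $D\asymp|\zeta|^2$, $|\partial_\xi D|\lesssim|\zeta|^2$ and $|q|+|\partial_\xi q|\lesssim|\zeta|$. In particular $|\partial_\xi w|+u|\partial_uw|\lesssim w$. Differentiation under the integral sign now proves the estimates for $A$ and $C$.

For $B$, note that $\nabla_\zeta D=\nabla^2\varphi(\xi+\zeta)\zeta$. Thus $q-\nabla_\zeta D$ and its $\xi$-derivatives are $O(|\zeta|^2)$. Integration by parts gives

$$\int\frac{q\,m}{w^2}\,d\zeta=\int\frac{\nabla m}w\,d\zeta+\int\frac{(q-\nabla_\zeta D)\,m}{w^2}\,d\zeta=O_1(I_1).$$

For the lower bound, use $q$ as the variable of integration. Since $|q|\asymp|\zeta|$, there is a fixed $a>0$ such that

$$v^THv\gtrsim\int_{|q|\le a}\frac{(v_u-q^Tv_\xi)^2}{(u+|q|^2)^2}\,dq .$$

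The cross term vanishes by symmetry. The coefficient of $v_u^2$ is comparable to $I_2$. The coefficient of $|v_\xi|^2$ is a constant times $\int_{|q|\le a}|q|^2(u+|q|^2)^{-2}dq$, which is comparable to $I_1$. To see this, observe that the integrands are comparable for $|q|\ge\sqrt u$, and that the ball $|q|\le\sqrt u$ contributes to $I_1$ at most a constant times as much as the shell $\sqrt u\le|q|\le2\sqrt u$.

For $n=2$, substitute $\zeta=\sqrt u\,\omega$. By dominated convergence,

$$u^{3/2}C\to m(0)\int_{\mathbb R}\frac{d\omega}{(1+\omega^2/2)^2}=\frac{\pi m(0)}{\sqrt2},\qquad
u^{1/2}A\to m(0)\int_{\mathbb R}\frac{\omega^2\,d\omega}{(1+\omega^2/2)^2}=\sqrt2\,\pi m(0).$$

The ratio of these limits is $1/2$. □

Now center the coordinates at $x^*$, taking $y=c^T(x-x^*)$. Put $\lambda=1/2$ if $n=2$, and $\lambda=0$ if $n\ge3$.

**Proposition 7** *Near $x^*$, the direction $\Delta x$ is a positive multiple of the vector $v$ with*

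$$v_u=-u,\qquad v_\xi=V:=-u\beta-\Lambda\nabla\varphi(\xi),$$

*where $\beta=O_1(1)$, $\Lambda=O_1(1)$ and $\Lambda=\lambda I+o(1)$.*

**Proof.** Set $\beta=A^{-1}B$ and $E=C-B^TA^{-1}B>0$. Proposition 6 gives $A^{-1}=O_1(1/I_1)$, $\beta=O_1(1)$ and $E=O_1(I_2)$. The objective has differential $v_u+\nabla\varphi^Tv_\xi$, so (1.2) reads

$$A\Delta_\xi-B\Delta_u=-\nabla\varphi,\qquad-B^T\Delta_\xi+C\Delta_u=-1 .$$

Its solution is

$$\Delta_u=-\frac{1+\beta^T\nabla\varphi}E<0,\qquad\Delta_\xi=\beta\Delta_u-A^{-1}\nabla\varphi .$$

Rescaling gives the stated form, with

$$\Lambda=\frac{uE\,A^{-1}}{1+\beta^T\nabla\varphi}=O_1(uI_2/I_1).$$

For $n=2$ we have $E/C\to1$, and so $\Lambda\to1/2$. For $n=3$, $uI_2$ is bounded and $I_1\to\infty$. For $n\ge4$, $uI_2\to0$ by dominated convergence. □

### 4.2 Discrete Trajectories

**Theorem 8** *Let $n\ge2$, let $\partial K$ be $C^\infty$ with positive Gauss curvature, and let $\mu$ have a smooth positive density. There is a countable set $\mathcal E\subset(0,1)$, depending only on $K$, $c$ and $\mu$, with the following property. For every prescribed sequence $\gamma_k\in(0,1)\setminus\mathcal E$ with $\inf_k\gamma_k>0$, and for Lebesgue-almost every starting point, $x^{(k)}$ converges to a nonoptimal boundary point. If $\partial K$ is real-analytic, then $\mathcal E$ may be taken empty.*

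**Proof.** We show that a trajectory converging to $x^*$ must eventually lie on one of countably many Lipschitz curves. The invariant-cone argument in Step 2 is the standard one from stable manifold theory [10]. Pulling back a null set, as in Step 3, is familiar from results on the avoidance of saddle points [4].

Let $\delta=\inf\gamma_k$ and $T_\gamma(x)=x+\gamma d(x)$. The field $d$ is smooth in the interior, because rays from interior points cross $\partial K$ transversally.

Near $x^*$, the slack at $x+tv$, for $0\le t\le1$, is $(1-t)u-J(t)$, where

$$J(t)=\varphi(\xi+tV)-\varphi(\xi)-t\nabla\varphi(\xi)^TV=(\tfrac12+o(1))\,t^2|V|^2 .$$

Thus $d=bv$, where $b\in(0,1]$ is now defined by $J(b)=(1-b)u$. It follows that $|bV|^2\le3u$ and

$$\tilde\xi=\xi+\gamma bV,\qquad\tilde u=(1-\gamma b)u-J(\gamma b).\tag{4.1}$$

Consequently, uniformly in $\gamma$,

$$\tilde u/u=1-\gamma b-\gamma^2(1-b)+o(1)=(1-\gamma b/2)^2-\gamma^2(1-b/2)^2+o(1).\tag{4.2}$$

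*Step 1. There is an $M$ such that every trajectory converging to $x^*$ satisfies $|\xi_k|\le Mu_k$ for all large $k$.*

On such a trajectory, (4.2) gives $u_{k+1}\le(1-\delta^2/2)u_k$ for large $k$. Also $|\xi_{k+1}-\xi_k|\le\sqrt{3u_k}$ and $\xi_k\to0$. Summing the remaining steps shows that $|\xi_k|^2/u_k$ is bounded.

Let $\eta=\delta^2/24$. By Proposition 7 we can choose $M$ so that, near $x^*$, the inequality $|\xi|>Mu$ implies $|V|\le(\frac12+\eta)|\xi|$. At such a point sufficiently near $x^*$, and for $\gamma\ge\delta$, equations (4.1) and (4.2) give

$$\frac{|\tilde\xi|^2}{|\xi|^2}\ge(1-\gamma b/2)^2-2\eta\ge\frac{\tilde u}u+\frac{\delta^2}4-3\eta\ge\Big(1+\frac{\delta^2}8\Big)\frac{\tilde u}u .$$

So $|\xi|^2/u$ grows by a fixed factor. Since $u$ decreases, $|\xi|/u$ grows too, and the inequality $|\xi|>Mu$ persists. If it held for one sufficiently large $k$, then $|\xi_k|^2/u_k$ would be unbounded. This proves the claim.

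*Step 2. The points whose orbits stay in this cone form a null set.*

Let $W=\{|\xi|\le Mu,\ 0<u\le u_*\}$, with $u_*$ small. This set is convex in the coordinates $(\xi,u)$. On $W$, Proposition 7 gives

$$V=O(u),\qquad\partial_\xi V=-\lambda I+o(1),\qquad\partial_uV=O(1).$$

We have $J(t)=t^2V^T\Phi V$, with $\Phi$ a smooth function of $(\xi,tV)$. Hence $J$ and $\partial_tJ$ are $O(u^2)$, while $\partial_\xi J$ and $\partial_uJ$ are $O(u)$. The equation $J(b)=(1-b)u$ then gives $b=1-O(u)$. Differentiating it shows that $\partial_\xi b$ and $\partial_ub$ are $O(1)$. By (4.1), the Jacobian of $T_\gamma$ on $W$ is

$$\begin{bmatrix}(1-\gamma\lambda)I+o(1)&O(1)\\O(u)&1-\gamma+O(u)\end{bmatrix},\tag{4.3}$$

uniformly in $\gamma$.

Let $L\ge1$ bound the upper right block, and put $\vartheta=\delta/(8L)$. Decrease $u_*$ until the other error terms are at most $\vartheta\delta/16$, and until $\tilde u\le(1-7\gamma/8)u$ on $W$ for all $\gamma\ge\delta$.

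Suppose that two points of $W$ differ by $(X,U)$ with $|U|\le\vartheta|X|$. Integrate (4.3) along the segment joining them. Since $\lambda\le1/2$, for $\gamma\ge\delta$ the difference of their images satisfies

$$|\tilde X|\ge\Big(1-\frac\gamma2-\frac\delta{16}-\frac\delta8\Big)|X|\ge\Big(1-\frac{3\gamma}4\Big)|X|,$$

$$|\tilde U|\le\vartheta\Big(1-\gamma+\frac\delta8\Big)|X|\le\vartheta|\tilde X| .$$

Let $\Gamma_j$ be the set of points of $W$ whose orbits under $T_{\gamma_j},T_{\gamma_{j+1}},\dots$ remain in $W$. If two points of $\Gamma_j$ satisfy $|U|\le\vartheta|X|$, the preceding inequalities can be iterated. As both orbits satisfy $|\xi|\le Mu$, for every $k>j$ we get

$$|X|\prod_{i=j}^{k-1}\Big(1-\frac{3\gamma_i}4\Big)\le2Mu_*\prod_{i=j}^{k-1}\Big(1-\frac{7\gamma_i}8\Big).$$

Letting $k\to\infty$ forces $X=0$, and hence $U=0$. Therefore $\Gamma_j$ is the graph of a Lipschitz function on a subset of the $u$-axis. It has measure zero because $n\ge2$.

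*Step 3. Almost no trajectory converges to $x^*$.*

Let $Z_\gamma$ be the set of interior points at which the Jacobian of $T_\gamma$ is singular, and let $\mathcal E$ consist of those $\gamma$ for which $Z_\gamma$ has positive measure. For fixed $x$, the Jacobian determinant is a polynomial in $\gamma$ of degree at most $n$ that equals 1 at $\gamma=0$. Each point thus lies in at most $n$ of the sets $Z_\gamma$. Their measures therefore sum to at most $n\operatorname{vol}K$, and $\mathcal E$ is countable.

The matrix $H$ is analytic in the interior of $K$, directly from (1.2). If $\partial K$ is analytic, then so is $d$, by the implicit function theorem. By (4.3), for each $\gamma\in(0,1)$ the Jacobian determinant is nonzero at points of $W$ near $x^*$. The zero set of a nonzero analytic function on a connected open set is null, so $\mathcal E$ is empty in this case.

For $\gamma\notin\mathcal E$, the map $T_\gamma$ is a local diffeomorphism outside a closed null set. Preimages of null sets under $T_\gamma$ are therefore null. By Step 1, every start that leads to $x^*$ lies in

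$$\bigcup_{j\ge1}(T_{\gamma_{j-1}}\circ\cdots\circ T_{\gamma_0})^{-1}(\Gamma_j),$$

and by Step 2 this set is null.

*Step 4. Every other trajectory converges to a nonoptimal boundary point.*

The objective values decrease. If the trajectory does not converge to $x^*$, their limit exceeds the optimal value. The iterates then stay in a compact subset $K'$ of $K$ that contains neither the minimizer nor the maximizer of $c^Tx$.

At a boundary point of $K$ in $K'$, the objective has a nonzero tangential derivative. Near that point we can thus choose a vector $v$ with $v_u=0$, $|v_\xi|=1$ and $c^Tv\gtrsim1$. Proposition 6 gives

$$-c^T\Delta x=c^TH^{-1}c\ge\frac{(c^Tv)^2}{v^THv}\gtrsim\frac1{I_1},\qquad|\Delta x|\lesssim\frac1{I_1}.$$

By compactness, $|d|\lesssim-c^Td$ at all interior points of $K$ in $K'$. The total length of the steps is therefore finite, and the iterates converge. The limit is on the boundary, because each step has length at least $\delta\operatorname{dist}(x^{(k)},\partial K)$. □

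**Remarks:** (1) The axis of the ball shows that "almost every" cannot be replaced by "every" in Theorem 8. We do not know whether the set $\mathcal E$ is ever needed for $C^\infty$ boundaries. In Theorem 8 the fractions are prescribed independently of the starting point. Theorems 3 and 5 and Corollary 4 also cover fractions chosen adaptively.

(2) Replace the disk by a circumscribed regular $m$-gon, and fix $\gamma$ and an off-axis start. For each $k$, the $k$th iterate on the polygon tends to the $k$th iterate on the disk as $m\to\infty$. By Corollary 4, there is an $\varepsilon>0$ such that the number of iterations needed for error $\varepsilon$ tends to infinity with $m$. The loss of uniformity in the mesh observed in [14] therefore occurs at every off-axis starting point, however close to the center it is.

## References

[1] D.A. Bayer and J.C. Lagarias. The nonlinear geometry of linear programming II: Legendre transform coordinates and central trajectories. *Transactions of the AMS*, 314:527–581, 1989.

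[2] M.C. Ferris and A.B. Philpott. An interior point algorithm for semi-infinite linear programming. *Mathematical Programming*, 43:257–276, 1989.

[3] M.C. Ferris and A.B. Philpott. On affine scaling and semi-infinite programming. *Mathematical Programming*, 56:361–364, 1992.

[4] J.D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M.I. Jordan, and B. Recht. First-order methods almost always avoid strict saddle points. *Mathematical Programming*, 176:311–337, 2019.

[5] W.F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, 7:34–46, 1997.

[6] M. Muramatsu. Affine scaling algorithm fails for semidefinite programming. *Mathematical Programming*, 83:393–406, 1998.

[7] M. Muramatsu and R.J. Vanderbei. Primal-dual affine-scaling algorithms fail for semidefinite programming. *Mathematics of Operations Research*, 24:149–175, 1999.

[8] M.J.D. Powell. Karmarkar's algorithm: a view from nonlinear programming. *IMA Bulletin*, 26:165–181, 1990.

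[9] X. Qian, L.-Z. Liao, and J. Sun. A strategy of global convergence for the affine scaling algorithm for convex semidefinite programming. *Mathematical Programming*, 179:1–19, 2020.

[10] M. Shub. *Global Stability of Dynamical Systems*. Springer, 1987.

[11] M.J. Todd. Interior-point algorithms for semi-infinite programming. *Mathematical Programming*, 65:217–245, 1994.

[12] T. Tsuchiya and M. Muramatsu. Global convergence of a long-step affine scaling algorithm for degenerate linear programming problems. *SIAM Journal on Optimization*, 5:525–551, 1995.

[13] L. Tunçel and M.J. Todd. Asymptotic behavior of interior-point methods: a view from semi-infinite programming. *Mathematics of Operations Research*, 21:354–381, 1996.

[14] R.J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. *Mathematics of Operations Research*, 20:163–174, 1995.
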